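# On the Monotonicity of Degrees of Freedom: Sharp Bounds with Applications to Convex, Isotonic and Additive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lin and Sen proved that the degrees of freedom (DF) of bounded isotonic regression is monotone in the range bound, and suggested that additive total variation regression might be similarly regular. We determine how far such monotonicity extends, for $n$ observations with i.i.d. Gaussian errors.

For projections onto two nested closed convex sets that both contain the true mean, the smaller model has at most $4/3$ times the DF of the larger, and at most $n/8$ more. Both constants are optimal. The first is approached by adding an irrelevant covariate to an isotonic regression.

For suitably chosen large means the failure can be nearly total. For additive total variation regression with two covariates, we construct designs on which DF swings $2^k$ times between $O(k)$ and $n-O(k)$, for any $k$ up to a constant multiple of $n$. For two independent continuous covariates, with probability tending to one, there is a mean for which DF swings $2^{\lfloor\sqrt n/\log n\rfloor}$ times between at most $(1/2+o(1))n$ and $(1-o(1))n$. In univariate convex regression, penalizing the subgradients can raise DF from $O(\log n)$ to nearly $n$.

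## 1 Introduction

Suppose that $y_i=f(x_i)+\epsilon_i$ for $i=1,\dots,n$, with design points $x_i\in\mathbb R^d$ and i.i.d. centered Gaussian errors. We rescale so that the errors have variance one, and write
$$y=\theta^*+\epsilon,\qquad \epsilon\sim N(0,I_n).$$
The degrees of freedom of an estimator $\hat\theta$ is
$$\mathrm{df}(\hat\theta)=\sum_i\mathrm{Cov}(\hat\theta_i,y_i)=\mathbb E\langle\epsilon,\hat\theta\rangle .$$
It is usually read as an effective number of parameters, so one expects it to fall when a constraint is tightened or a penalty is raised. We ask by how much it can rise instead. Our examples are the three estimators studied by Chen, Lin and Sen (2020), cited below as CLS.

**Example 1** (Convex regression). For $\lambda\ge0$, minimize $\frac12\|y-\theta\|^2+\frac\lambda2\sum_j\|\xi_j\|^2$ subject to $\langle\xi_j,x_i-x_j\rangle\le\theta_i-\theta_j$ for all $i,j$. The choice $\lambda=0$ gives the convex least squares estimator.

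**Example 2** (Isotonic regression). Project $y$ onto the vectors that are nondecreasing in the coordinatewise order of the design points and satisfy $\max_i\theta_i-\min_i\theta_i\le\gamma$. We allow $\gamma=\infty$.

**Example 3** (Additive total variation regression). Assume that no covariate has ties. A *gap* $a$ is a pair of consecutive values of one covariate. Let $s_a\in\{0,1\}^n$ indicate the observations above that gap. Additive vectors have the form $\theta=\beta_0\mathbf 1+\sum_a\beta_as_a$, and $\sum_a|\beta_a|$ is the sum of the total variations (TV) of the components.

The penalized fit $\hat\theta_\tau$ minimizes $\frac12\|y-\theta\|^2+\tau\sum_a|\beta_a|$. The constrained fit $\tilde\theta_V$ is the projection of $y$ onto the polyhedron
$$\mathcal C_V=\Big\{\beta_0\mathbf 1+\sum_a\beta_as_a:\ \sum_a|\beta_a|\le V\Big\}.$$

CLS gave unbiased estimators of DF for these three problems. Their Theorem 5.4 shows that DF in Example 2 is nondecreasing in $\gamma$. They also suggested, tentatively, that polyhedral structure and Gaussian noise might protect Example 3 from the irregularities seen elsewhere.

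Our contributions are as follows.

1. We bound the possible reversal of DF between two nested convex procedures (Theorem 3.1). For projections onto sets containing $\theta^*$, the bound is asymptotically sharp at every value of $\mathrm{df}/n$ in $(0,1)$. It gives the optimal constants $4/3$ and $n/8$.
2. In Example 1, with an equispaced univariate design and a large convex mean, the penalty can raise DF from $O(\log n)$ to nearly $n$ (Proposition 4.1).
3. In Example 2, the factor $4/3$ is approached when the model is enlarged by a covariate rather than through $\gamma$ (Theorem 5.1).
4. In Example 3 with $d=2$, DF can cross almost all of $[0,n]$ exponentially many times (Theorem 6.1). Swings of size about $n/2$ occur on almost every design with independent continuous covariates (Theorem 6.2). Both results hold for the penalized and the constrained fit. The means are very large and depend on the design.

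The closest earlier work is by Kaufman and Rosset (2014). They gave sufficient conditions for monotonicity, and counterexamples for the Lasso and ridge regression. Janson, Fithian and Hastie (2015) showed that DF can be unbounded for nonconvex models. These papers establish that reversals occur. To our knowledge, the largest possible reversal for convex models had not been determined. González-Sanz, Nutz and Riveros Valdevenito (2024) characterized the polytopes on which a projection path never leaves a face it has entered, which is a pathwise form of monotonicity.

Exponentially long solution paths are known for the Lasso with a specially chosen design matrix (Mairal and Yu, 2012), and for quadratic flow problems on specially chosen networks (Klimm and Warode, 2022). In Example 3 the design supplies only a permutation, which in Theorem 6.2 is random. Our swings also change DF by order $n$.

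Two of our ideas come from other fields. The constant $4/3$ is that of Braess's paradox with affine costs (Roughgarden and Tardos, 2002), and our upper bound is a relative of the variational inequality proof of Correa, Schulz and Stier-Moses (2008). Section 6 reads a quadratic program as a network of resistors and diodes, following Dennis (1959). It then composes bridge rectifiers, much as Telgarsky (2016) composes folding maps.

Section 2 lists the known facts we use, and Section 3 states the general bound. Sections 4, 5 and 6 treat the three examples. The proofs are in the supplement that follows Section 6.

## 2 Existing Results on DF

All our estimators are proximal maps of convex functions. They are therefore 1-Lipschitz, and their divergence $D(y)=\sum_i\partial\hat\theta_i/\partial y_i$ lies in $[0,n]$ almost everywhere. Stein's lemma gives $\mathrm{df}(\hat\theta)=\mathbb E D(y)$. Write $P_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$.

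**Proposition 2.1** (Kato, 2009; Tibshirani and Taylor, 2012; see CLS, Proposition 2.1). *If $\mathcal C$ is a polyhedron, then for a.e. $y$ the divergence of $P_{\mathcal C}$ is the dimension of the smallest face containing $P_{\mathcal C}(y)$.*

**Proposition 2.2** (Amelunxen et al., 2014; Bellec, 2018). *Let $\epsilon\sim N(0,I_m)$ with $m\ge3$. If $\mathcal K$ is the cone of nondecreasing sequences, or the cone of convex sequences, then $\mathbb E\|P_{\mathcal K}\epsilon\|^2\le C\log m$ for an absolute constant $C$.*

## 3 Main Result

We call $\hat\theta_1$ *more regularized* than $\hat\theta_2$ in either of two situations.

- **Constraints:** $\hat\theta_j=P_{\mathcal C_j}(y)$ for nonempty closed convex sets $\mathcal C_1\subseteq\mathcal C_2$.
- **Penalties:** $\hat\theta_j$ minimizes $\frac12\|y-\theta\|^2+\lambda_jg(\theta)$ over a fixed nonempty closed convex set. Here $g$ is finite, convex and lower semicontinuous on that set, and $\lambda_1>\lambda_2\ge0$.

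Write $\mathrm{df}_j=\mathrm{df}(\hat\theta_j)$ and $R_1=\mathbb E\|\hat\theta_1-\theta^*\|^2$.

**Theorem 3.1.**

*(i) If $\hat\theta_1$ is more regularized than $\hat\theta_2$, then for every $\theta^*$,*
$$\mathrm{df}_1-\mathrm{df}_2\le\frac12\Big[\sqrt{n(n-2\,\mathrm{df}_1+R_1)}-(n-\mathrm{df}_1)\Big]\le\frac{R_1}4. \tag{1}$$

*(ii) In the case of constraints, suppose that $\theta^*\in\mathcal C_1$, and put $\rho=1-\mathrm{df}_1/n$. Then*
$$\mathrm{df}_1-\mathrm{df}_2\le\frac n2\big(\sqrt\rho-\rho\big). \tag{2}$$
*In particular, $\mathrm{df}_1\le\frac43\,\mathrm{df}_2$ and $\mathrm{df}_1\le\mathrm{df}_2+n/8$.*

*(iii) For each $\rho\in(0,1)$ there are compact convex sets $\mathcal C_1\subseteq\mathcal C_2\subset\mathbb R^n$, containing $\theta^*=0$, such that as $n\to\infty$,*
$$\mathrm{df}_1/n\to1-\rho,\qquad(\mathrm{df}_1-\mathrm{df}_2)/n\to(\sqrt\rho-\rho)/2 .$$
*Hence neither $4/3$ nor $1/8$ can be lowered.*

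For correctly specified convex models, then, DF respects inclusion up to a factor $4/3$. In general, a reversal of size $\Delta$ forces the more regularized estimator to have risk at least $4\Delta$.

**Remark 3.1.** The sets in Example 2 are dilations of one another as $\gamma$ varies. That property alone does not improve Theorem 3.1. Given the sets in (iii), let $K\subset\mathbb R^{1+n}$ be the convex hull of the origin, $\{M^2-M\}\times\mathcal C_2$ and $\{M^2\}\times\mathcal C_1$. Take $\theta^*=(M^2,0)$. As $M\to\infty$, locally,
$$K-\theta^*\to(-\infty,0]\times\mathcal C_1,\qquad \tfrac M{M-1}K-\theta^*\to\mathbb R\times\mathcal C_2 .$$
By dominated convergence, the two DFs tend to $\mathrm{df}_1+\frac12$ and $\mathrm{df}_2+1$.

## 4 DF of Penalized Convex Regression

A penalty introduces bias even when the shape constraint is correct. Part (ii) of Theorem 3.1 then has no analogue.

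**Proposition 4.1.** *In Example 1, let $d=1$, $x_i=i$ and $n\ge5$. For every $\eta>0$ there are $\lambda>0$ and $M>0$ such that, at the convex mean $\theta^*=M(1,0,\dots,0,1)$,*
$$\mathrm{df}(\hat\theta_0)\le C\log n\qquad\text{and}\qquad\mathrm{df}(\hat\theta_\lambda)\ge n-\eta .$$
*Here $C$ is an absolute constant.*

The penalty bends the flat part of the fit into a strictly convex curve, which releases all the shape constraints.

## 5 DF of Isotonic Regression

The set of functions isotonic in three covariates contains the set of functions isotonic in the first two. This enlargement can lower DF by as much as Theorem 3.1 allows.

**Theorem 5.1.** *For each integer $k\ge2$ there is a design of $n=2k^5+k^4+3k^3$ points in $\mathbb R^3$, and a nondecreasing step function $f$ of the first covariate with values in $[0,1/k]$, with the following property. Let $\mathrm{df}_1$ and $\mathrm{df}_2$ be the DF of isotonic regression on the first two covariates and on all three. Then, uniformly over range bounds $\gamma\in[1/k,\infty]$, as $k\to\infty$,*
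$$\mathrm{df}_1=\Big(\frac2\pi+o(1)\Big)k^2,\qquad\mathrm{df}_2=\Big(\frac3{2\pi}+o(1)\Big)k^2 .$$
*In particular, $\mathrm{df}_1/\mathrm{df}_2\to4/3$.*

The noise in a large antichain pushes apart the fitted levels above and below it. The antichain contributes DF in proportion to its size times the distance between those levels. Adding the third covariate creates a second antichain, half as large, which takes half of the available distance from the first. The DF is therefore multiplied by $\frac12+\frac14$.

## 6 DF of Additive TV Regression

For $d=1$, neighboring fitted values that have fused stay fused as $\tau$ grows (Friedman et al., 2007). So $\mathrm{df}(\hat\theta_\tau)$ is nonincreasing in $\tau$. A second covariate changes this.

Say that a design admits *$N$ swings between $L$ and $L'$* if there are a mean $\theta^*$, penalties $0<\tau_1<\dots<\tau_{N+1}$ and bounds $V_1>\dots>V_{N+1}>0$ such that $\mathrm{df}(\hat\theta_{\tau_i})$ and $\mathrm{df}(\tilde\theta_{V_i})$ are both at most $L$ for odd $i$, and both at least $L'$ for even $i$. Since there are no ties, every mean vector comes from an additive function.

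**Theorem 6.1.** *For all $k\ge1$ and $n\ge15k+10$, there is a design of $n$ points in $\mathbb R^2$, without ties, that admits $2^k$ swings between $10k+6$ and $n-5k-3$.*

For $k=1$, stronger regularization takes DF from at most $16$ to at least $n-8$.

**Theorem 6.2.** *Let the design points be i.i.d. in $\mathbb R^2$, with independent coordinates that have continuous distributions. Fix $\eta>0$. With probability tending to one, the design admits $2^{\lfloor\sqrt n/\log n\rfloor}$ swings between $(\frac12+\eta)n$ and $n-\sqrt n$. Here DF is computed conditionally on the design.*

The next result shows that exponential order is the most one can have. It also shows that exponentially many swings require an exponentially large mean.

**Proposition 6.3.** *For every design in $\mathbb R^2$ without ties, every $\theta^*$, and all $0<\tau_1<\dots<\tau_{N+1}$, the increments $\delta_i=\mathrm{df}(\hat\theta_{\tau_{i+1}})-\mathrm{df}(\hat\theta_{\tau_i})$ satisfy*
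$$\sum_i|\delta_i|\le n\,9^{n-1},\qquad\sum_i\delta_i^2\le n\,(n+\|\theta^*\|^2).$$

Both theorems follow from one combinatorial condition. Form a directed multigraph $H$ on the observations, with one arc for each gap. Arcs of *type 1* form a path through the observations in increasing order of the first covariate. Arcs of *type 2* form a path in decreasing order of the second covariate, from a vertex $g$ to a vertex $g'$. Any two directed Hamiltonian paths arise from some design.

For a set $S$ of arcs, let $\mathrm{cyc}(S)$ be the dimension of the space of signed circulations supported on $S$. For a connected subgraph, this is the number of arcs minus the number of vertices plus one.

**Definition 6.4.** A *$k$-stage layout* in $H$, for $k\ge1$, consists of the following.

1. Vertex-disjoint subpaths $p_0,q_0,\dots,p_k,q_k$ of the type 1 path, called *bars*. The type 1 path begins with $p_k$ and ends with $q_k$.
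2. A set of $5k+1$ type 2 arcs between bars, called *links*, with all endpoints distinct. There is one link $p_j\to q_j$ for each $0\le j\le k$. For each $0\le j<k$ there are four more:
$$p_{j+1}\to p_j,\qquad q_{j+1}\to p_j,\qquad q_j\to p_{j+1},\qquad q_j\to q_{j+1}.$$
Within each bar, all heads of links precede all tails of links.
3. A subgraph $R$ with no directed cycle, which is a nonempty union of directed paths from the last vertex of $p_0$ to the first vertex of $q_0$. It contains no other vertex of a bar and no endpoint of a link.
4. A directed path from $g$ to $g'$ that shares no vertex with the bars or with $R$.

**Lemma 6.5.** *A design with a $k$-stage layout admits $2^k$ swings between $n-\mathrm{cyc}(R)+1$ and $n-5k-3$.*

The residuals correspond to a flow on $H$ driven by $\tau$, and each independent cycle that carries flow removes one degree of freedom. Each stage of the layout acts as a rectifier. It doubles the number of times the flow through $R$ switches on or off as $\tau$ increases.

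---

# Supplement

## A Proofs for Section 3

**Proof of Theorem 3.1(i).** Put $r_j=y-\hat\theta_j$. We first check that
$$\langle r_2,\hat\theta_1-\hat\theta_2\rangle\le0. \tag{3}$$
For constraints, this is the optimality condition for $\hat\theta_2$, since $\hat\theta_1\in\mathcal C_2$. For penalties, optimality bounds the left side by $\lambda_2[g(\hat\theta_1)-g(\hat\theta_2)]$. Comparing each objective at the two minimizers and adding gives $g(\hat\theta_1)\le g(\hat\theta_2)$, so (3) holds again.

Since $\hat\theta_1-\hat\theta_2=r_2-r_1$, inequality (3) says that $\|r_2-r_1/2\|\le\|r_1\|/2$. By Cauchy–Schwarz,
$$\mathbb E\langle\epsilon,r_2\rangle\le\tfrac12\mathbb E\langle\epsilon,r_1\rangle+\tfrac12\sqrt{n\,\mathbb E\|r_1\|^2}.$$
Now substitute $\mathbb E\langle\epsilon,r_j\rangle=n-\mathrm{df}_j$ and $\mathbb E\|r_1\|^2=n-2\,\mathrm{df}_1+R_1$. This gives the first inequality in (1). The second follows from $\sqrt{ab}\le(a+b)/2$. ∎

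**Proof of (ii).** Let $h=\hat\theta_1-\theta^*$. Since $\theta^*\in\mathcal C_1$, optimality gives $\|h\|^2\le\langle\epsilon,h\rangle$, so $R_1\le\mathrm{df}_1$. The first inequality in (1) now yields (2), whose right side is at most $n/8$. The second yields $\mathrm{df}_1-\mathrm{df}_2\le\mathrm{df}_1/4$. ∎

**Proof of (iii).** Let $s=\sqrt\rho$ and $c=\sqrt{1-\rho}$. Split vectors as $(u,v)$, where $v$ has $\lfloor\rho n\rfloor$ coordinates, and set
$$\mathcal C_2=\{c\|u\|+(1+s)\|v\|\le c^2\sqrt n\},\qquad\mathcal C_1=\mathcal C_2\cap\{v=0\}.$$
Both projections preserve the direction of each block. In the coordinates $(\|u\|,\|v\|)/\sqrt n$, they are the projections onto a fixed triangle and onto its base. In these coordinates $y$ converges in $L^2$ to $(c,s)$.

The residual of $(c,s)$ from the base is $(0,s)$. Its residual from the triangle is $\frac s2(c,1+s)$. Indeed, that vector is an outward normal to the sloping side, and subtracting it leaves the point $(c(1-s/2),\,s(1-s)/2)$, which lies on that side. Taking inner products with $(c,s)$ gives
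$$1-\mathrm{df}_1/n\to s^2,\qquad1-\mathrm{df}_2/n\to(s+s^2)/2 .$$
These are the stated limits. Their difference is $1/8$ at $s=1/2$. The limit of $\mathrm{df}_1/\mathrm{df}_2$ is $2(1+s)/(2+s)$, which tends to $4/3$ as $s\to1$. ∎

## B Proof for Section 4

**Proof of Proposition 4.1.** Let $\theta$ be a convex sequence with slopes $t_j=\theta_{j+1}-\theta_j$. Put $t_0=-\infty$ and $t_n=\infty$. The feasible values of $\xi_j$ are the real numbers in $[t_{j-1},t_j]$. The one closest to zero is $t_j$ if $t_j<0$, is $t_{j-1}$ if $t_{j-1}>0$, and is zero otherwise.

Each nonzero slope is used exactly once. Hence the minimum of $\sum_j\xi_j^2$ is $\theta^\top L\theta$, where $L$ is the Laplacian of the path on $n$ vertices. It follows that $\hat\theta_\lambda=(I+\lambda L)^{-1}y$ whenever this vector is convex.

Choose $\lambda>0$ with $\mathrm{tr}(I+\lambda L)^{-1}>n-\eta$, and let $w=(I+\lambda L)^{-1}(1,0,\dots,0,1)^\top$. The matrix $I+\lambda L$ is an irreducible nonsingular M-matrix, so every entry of $w$ is positive. For $1<i<n$,
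$$\lambda(w_{i+1}-2w_i+w_{i-1})=w_i>0 .$$
Thus $(I+\lambda L)^{-1}y=Mw+(I+\lambda L)^{-1}\epsilon$ is strictly convex with probability tending to one as $M\to\infty$. Since $0\le D\le n$, we get $\mathrm{df}(\hat\theta_\lambda)\to\mathrm{tr}(I+\lambda L)^{-1}$.

For the unpenalized fit, let $\mathcal K_m$ be the cone of convex sequences of length $m$. As $M\to\infty$, the sets $\mathcal K_n-\theta^*$ increase to the cone $T=\mathbb R\times\mathcal K_{n-2}\times\mathbb R$. Dominated convergence and Proposition 2.2 give
$$\mathrm{df}(\hat\theta_0)\to\mathbb E\langle\epsilon,P_T\epsilon\rangle=\mathbb E\|P_T\epsilon\|^2=O(\log n).$$
Take $M$ large enough. ∎

## C Proof for Section 5

**Proof of Theorem 5.1.** List the observations in five consecutive blocks
$$B_1,\ A_1,\ B_2,\ A_2,\ B_3\qquad\text{of sizes}\qquad k^5,\ 2k^3,\ k^4,\ k^3,\ k^5 .$$
The first covariate increases along the list. The second has the same order, except that it is reversed inside $A_1$. The third has the same order as the first, except that it is reversed inside $A_2$.

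In both models each block lies below the next, the $B_i$ are chains, and $A_1$ is an antichain. The block $A_2$ is a chain in model 1 and an antichain in model 2.

Let $\phi=\mathbb E(\epsilon_1)_+=(2\pi)^{-1/2}$, $F=2\phi k^3$ and $\Delta=F/k^4\le1/k$. Let $\theta^*$ equal $\Delta$ on $B_3$ and zero elsewhere. To treat the models together, put $F'=0$ in model 1 and $F'=F/2$ in model 2. Set $t_0=(F-F')/k^4$, which equals $\Delta$ and $\Delta/2$ respectively.

The error $\hat h=\hat\theta-\theta^*$ maximizes $\Psi(h)=2\langle\epsilon,h\rangle-\|h\|^2$ over the $h$ for which $\theta^*+h$ is feasible. We bound this maximum and then exhibit a near maximizer.

*Upper bound.* For feasible $h$, let $p,t,q$ be its averages on $B_1,B_2,B_3$. Then
$$\|h\|^2\ge k^5p^2+k^4t^2+k^5q^2. \tag{4}$$
On a block that is a chain, $h$ is nondecreasing. Such a block contributes at most $\|P_{\mathcal K}\epsilon_{\rm block}\|\,\|h\|$ to $\langle\epsilon,h\rangle$, where $\mathcal K$ is the monotone cone.

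On $A_1$ we have $p\le h_i\le t$, so this block contributes at most $t\sum(\epsilon_i)_+-p\sum(-\epsilon_i)_+$. Both sums have mean $F$ and variance $O(k^3)$. In model 2 the same argument applies to $A_2$, with $t\le h_i\le\Delta+q$ and mean $F'$.

By (4), each of $|p|,|t|,|q|$ is at most $\|h\|/k^2$. Combining these bounds with Proposition 2.2 gives
$$\langle\epsilon,h\rangle\le F(t-p)+F'(\Delta+q-t)+Z(\|h\|+k),$$
where $Z\ge0$ does not depend on $h$ and $\mathbb EZ^2=O(\log k)$.

Use $2Z\|h\|\le kZ^2+\|h\|^2/k$ and (4), and maximize over $p,t,q$. This yields
$$\Psi(\hat h)\le2F'\Delta+\frac1{1-1/k}\left[\frac{(F-F')^2}{k^4}+\frac{F^2+F'^2}{k^5}\right]+kZ^2+2kZ .$$
Therefore
$$\mathbb E\Psi(\hat h)\le2F'\Delta+k^4t_0^2+O(k\log k). \tag{5}$$

*A near maximizer.* Define $\theta^*+h'$ on the five blocks by
$$0,\qquad t_0\mathbf 1\{\epsilon_i>0\},\qquad t_0,\qquad t_0+(\Delta-t_0)\mathbf 1\{\epsilon_i>0\},\qquad\Delta .$$
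This vector is feasible for every $\gamma\ge\Delta$. In model 1 it is constant on $A_2$, as required. We have
$$\mathbb E\langle\epsilon,h'\rangle=Ft_0+F'(\Delta-t_0),\qquad\|h'\|^2=k^4t_0^2+O(k).$$
Comparison with (5) gives $0\le\mathbb E[\Psi(\hat h)-\Psi(h')]=O(k\log k)$.

Strong concavity gives $\|\hat h-h'\|^2\le\Psi(\hat h)-\Psi(h')$. Since $\|h'\|=O(k)$, it follows that $\mathbb E\|\hat h\|^2=\mathbb E\|h'\|^2+o(k^2)$. Finally, $2\langle\epsilon,h\rangle=\Psi(h)+\|h\|^2$, so
$$\mathrm{df}=Ft_0+F'(\Delta-t_0)+o(k^2).$$
The main term is $F\Delta=2k^2/\pi$ in model 1 and $\frac34F\Delta$ in model 2. No error term depends on $\gamma$. ∎

## D Proofs for Section 6

### D.1 Residuals as flows

A *$\tau$-flow* is a real vector $\mu$, indexed by the arcs of $H$, that is conserved at every vertex under the following convention. Each of the two Hamiltonian paths has an extra arc of its own type entering its first vertex, and another leaving its last vertex. These four extra arcs each carry $\tau$.

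The formula
$$\mu_a=\tau-\langle s_a,r\rangle \tag{6}$$
defines a bijection between vectors $r\perp\mathbf 1$ and $\tau$-flows. Indeed, differencing along the two paths shows that (6), together with $r\perp\mathbf 1$, is equivalent to
$$r_i=(\text{type 1 outflow}-\text{type 1 inflow at }i)=(\text{type 2 inflow}-\text{type 2 outflow at }i) \tag{7}$$
for all $i$. Taking $\tau=0$ shows that, for any set $S$ of arcs,
$$\dim\{r\perp\mathbf 1:\langle s_a,r\rangle=0\text{ for all }a\notin S\}=\mathrm{cyc}(S). \tag{8}$$

Assign a real *cost* $c_a$ to each arc, and put $y_0=\sum_ac_as_a$. Given a $\tau$-flow with associated vector $r$, and a *potential* $\pi\in\mathbb R^n$, define for each arc $a=(i\to j)$
$$\beta_a=c_a+\pi_j-\pi_i+\ell_a,\qquad\ell_a=\begin{cases}0&\text{if $a$ has type 1},\\ r_j-r_i&\text{if $a$ has type 2}.\end{cases} \tag{9}$$
Call $(\mu,\pi)$ an *equilibrium at $\tau>0$* if $\beta\ne0$ and, for every arc $a$,
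$$0\le\mu_a<2\tau,\qquad\beta_a\ge0,\qquad\beta_a\mu_a=0 .$$

**Lemma D.1.** *Given an equilibrium at $\tau$, put $V=\sum_a\beta_a$. Then $\hat\theta_\tau(y_0)=\tilde\theta_V(y_0)=y_0-r$. For a.e. $y$ near $y_0$, the divergences of both estimators satisfy*
$$n-1-\mathrm{cyc}\{a:\beta_a=0\}\ \le\ D(y)\ \le\ n-\mathrm{cyc}\{a:\mu_a>0\}.$$

**Proof.** Modulo multiples of $\mathbf 1$, every vector $v$ satisfies
$$v=\sum_{\text{type 1}}(v_j-v_i)s_a=-\sum_{\text{type 2}}(v_j-v_i)s_a .$$
Applying this to $\pi$ and $r$ in (9) gives $\sum_a\beta_as_a=y_0-r$ modulo $\mathbf 1$. By (6), $|\langle s_a,r\rangle|\le\tau$, and $\langle s_a,r\rangle=\tau$ whenever $\beta_a>0$. Together with $r\perp\mathbf 1$, these are the optimality conditions for both fits.

*The penalized fit.* Let
$$\mathcal P=\{u\perp\mathbf 1:|\langle s_a,u\rangle|\le1\text{ for all }a\}.$$
The optimality conditions say that $r(y)=y-\hat\theta_\tau(y)$ is the projection of $y$ onto $\tau\mathcal P$. By Proposition 2.1 and (8), for a.e. $y$,
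$$D(y)=n-\mathrm{cyc}(S(y)),\qquad S(y)=\{a:|\langle s_a,r(y)\rangle|<\tau\}.$$
For $y$ near $y_0$, continuity gives $S(y)\supseteq\{a:\mu_a>0\}$.

The normal cone of $\tau\mathcal P$ at $r(y)$ contains $\hat\theta_\tau(y)$. There are finitely many normal cones, all closed, so for $y$ near $y_0$ this cone also contains $\hat\theta_\tau(y_0)$. Hence $\sum_a\beta_a\langle s_a,r(y)\rangle\ge\tau\sum_a\beta_a$. This forces $S(y)\subseteq\{a:\beta_a=0\}$, and both bounds follow.

*The constrained fit.* Let $G$ be the smallest face of $\mathcal C_V$ containing $\tilde\theta_V(y)$. There are finitely many faces, all closed, so for $y$ near $y_0$ the face $G$ contains $\tilde\theta_V(y_0)$. It therefore contains $Vs_a+\mathbb R\mathbf 1$ whenever $\beta_a>0$.

On the other hand, $G$ lies in the face exposed by the residual $y-\tilde\theta_V(y)$. This residual is close to $r$. So the exposed face is generated by $\mathbb R\mathbf 1$ and some of the points $Vs_a$ with $\mu_a=0$, and its affine hull misses the origin. Thus $\dim G=\dim\mathrm{span}(G)-1$. Proposition 2.1 and (8) give the bounds. ∎

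### D.2 Proof of Lemma 6.5

We choose one set of costs that has equilibria at $2^k+1$ values of $\tau$. Only arcs of the layout will carry flow. By (7) and the disjointness conditions, $\ell_a=2\mu_a$ on each link, and $\ell_a$ on $R$ depends only on the flow in $R$.

Give the arcs inside bars cost zero, and keep the potential constant on each bar. Then $\beta=0$ inside bars. In each bar, every point where flow can enter precedes every point where it can leave. Any nonnegative inflows and outflows with equal totals therefore extend to a nonnegative flow along the bar. So we may treat each bar as a single vertex.

Let $N_j$ consist of $R$, the bars of index at most $j$, and all links among these bars except $p_j\to q_j$. A *state* of $N_j$ is a nonnegative flow and a potential on $N_j$ such that:

- $\beta_a\ge0$ and $\beta_a\mu_a=0$ on its arcs;
- flow is conserved, except that a net amount $I$, possibly negative, enters at $p_j$ and leaves at $q_j$.

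Write $U=\pi(p_j)-\pi(q_j)$. Call a state *full* if $\mu_a>0$ on all of $R$, and *empty* if $\beta_a>0$ on all of $R$.

**Claim.** *For $0\le j\le k$, there are costs on $N_j$ and a list of $2^j+1$ states, alternately full and empty and ending with a full state, along which $I$ and $U$ both increase strictly.*

*The case $j=0$.* Send one unit along each of the paths whose union is $R$. This flow is positive on every arc of $R$. Since $R$ has no directed cycle, there is a potential with $\pi_i-\pi_{i'}>|\ell_a|$ on every arc $a=(i\to i')$ of $R$. Set
$$c_a=\pi_i-\pi_{i'}-\ell_a>0 .$$
Then $\beta=0$ on $R$, so we have a full state with $I,U>0$. For the same costs, the zero flow and zero potential form an empty state with $I=U=0$.

*Adding the link $p_j\to q_j$.* Suppose the claim holds for $j$. Give this link cost $-2M_j$. In each listed state give it flow $M_j+U/2$, so that its $\beta$ is zero. The net amount entering at $p_j$ becomes
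$$J=I+U/2+M_j, \tag{10}$$
which increases strictly along the list. Choose $M_j$ so large that $M_j+U/2$, $J$ and $U+2J$ are positive in all listed states.

*From $j$ to $j+1$.* Give the four new links cost zero. Extend each state by sending $J$ along $p_{j+1}\to p_j$ and along $q_j\to q_{j+1}$, and by setting
$$\pi(p_{j+1})=\pi(p_j)+2J,\qquad\pi(q_{j+1})=\pi(q_j)-2J .$$
These two links have $\beta=0$. The other two carry no flow and have $\beta=U+2J>0$. We obtain a state of $N_{j+1}$ whose pair $(I,U)$ is $(J,\,U+4J)$. Both entries are positive and increase along the list.

Exchanging the roles of $p_{j+1}$ and $q_{j+1}$ gives a second extension, with pair $(-J,\,-U-4J)$. Neither extension changes anything on $R$.

List the second extensions in reverse order, followed by the first extensions in the original order. The two middle states are of the same kind, so delete one of them. The remaining $2^{j+1}+1$ states prove the claim.

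*Completing the equilibria.* Take the list for $N_k$. It has odd length, so its odd-numbered states are full. Add the link $p_k\to q_k$ as above, and in each state let $\tau=J$, given by (10). The amount $\tau$ enters at the start of the type 1 path and leaves at its end, as a $\tau$-flow requires.

Send a further $\tau$ units along the path from $g$ to $g'$. Give its arcs cost zero, and choose the potentials along it successively so that $\beta=0$. We now have a $\tau$-flow.

As $M_k\to\infty$, we have $\tau=M_k+O(1)$, and every arc carries at most $\tau+O(1)$. Fix $M_k$ so large that $\mu_a<2\tau$ in every state. Give all remaining vertices potential zero. Give all remaining arcs costs so large that $\beta_a>0$ in every state. There is at least one such arc, because $H$ is connected and the layout is not.

This produces equilibria at $\tau_1<\dots<\tau_{2^k+1}$ for a single vector $y_0$. The corresponding $V_i$ are nonincreasing, as the optimal penalty value is nonincreasing in $\tau$. They are distinct, because $V_i$ determines the residual $r$, which determines $\tau_i=\max_a\langle s_a,r\rangle$.

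*Reading off DF.* In a full state, $\{a:\mu_a>0\}$ contains $R$. Lemma D.1 gives $D\le n-\mathrm{cyc}(R)$ a.e. near $y_0$.

In an empty state, $\{a:\beta_a=0\}$ is contained in the union of the bars, the links and the path from $g$ to $g'$. Removing the $5k+1$ links leaves a forest. Lemma D.1 gives $D\ge n-5k-2$ a.e. near $y_0$.

Finally, take $\theta^*=Ky_0$, with tuning parameters $K\tau_i$ and $KV_i$. By homogeneity, the divergence at $y$ equals the unscaled divergence at $y_0+\epsilon/K$. This point lies in all the above neighborhoods with probability tending to one as $K\to\infty$. Since $0\le D\le n$, for large $K$ each DF obeys the corresponding bound with an error of less than one. ∎

### D.3 Proof of Theorem 6.1

Use $10k+2$ vertices as the endpoints of the links, and two more as $g$ and $g'$. Call the remaining vertices $v_1,\dots,v_m$, where $m=n-10k-4$.

Each bar consists of its link heads followed by its link tails. In addition, append $v_1$ to $p_0$ and prepend $v_m$ to $q_0$. Choose a type 1 path that traverses all bars, begins with $p_k$ and ends with $q_k$. Let it run from $p_0$ to $q_0$ through $v_1,\dots,v_m$, and let it visit $g$ and $g'$ consecutively just after $p_k$.

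The type 2 path starts at $g$ and traverses the links one after another. It then visits $v_1,\dots,v_m$ in this order and ends at $g'$.

Let $R$ consist of the $2(m-1)$ arcs $v_i\to v_{i+1}$ of both types. This is a $k$-stage layout with $\mathrm{cyc}(R)=m-1$. Since $n-(m-1)+1=10k+6$, Lemma 6.5 gives the result. ∎

### D.4 Proof of Theorem 6.2

Label the observations $1,\dots,n$ by the first covariate. The type 2 path then lists the labels in uniformly random order. Put
$$k=\lfloor\sqrt n/\log n\rfloor,\qquad b=\lceil\sqrt{n\log n}\,\rceil .$$

*Finding prescribed arcs.* Condition on $g$ and $g'$. Let $A$ and $B$ be disjoint sets of $b$ labels that avoid both. We claim that
$$\mathbb P(\text{no type 2 arc goes from }A\text{ to }B)\le(1-b/n)^b\le1/n. \tag{11}$$
Identify $g'$ with $g$, which turns the path into a uniform cyclic permutation. Reveal the successors of the elements of $A$ one at a time. Each is uniform among the vertices that have no revealed predecessor and would not close a cycle. Until $B$ is hit, all its $b$ elements are eligible. This proves (11).

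*Bars and links.* Take every bar to be an interval of $2b+2$ labels. Put $q_0$ and then $q_k$ at the end of $\{1,\dots,n\}$. Put the other bars consecutively at the beginning, with $p_k$ first and $p_0$ last. The bars occupy $O(kb)=o(n)$ labels. So with probability tending to one, $g$ and $g'$ are more than $5b$ away from the bars and from each other. Assume this holds.

In each bar, leave the first and last vertex aside. Reserve the first $b$ of the others for heads and the last $b$ for tails. We ask for a type 2 arc between the reserved sets for each of the $5k+1$ links.

We also ask for three further type 2 arcs:

- one from $(g,g+b]$ to $[g'-b,g')$;
- for each $z\in\{g,g'\}$, one from $[z-2b,z-b)$ to $(z+b,z+2b]$.

By (11), all the requested arcs exist with conditional probability at least $1-(5k+4)/n$. Distinct type 2 arcs have distinct heads and distinct tails, so the links have distinct endpoints.

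*The rest of the layout.* The first extra arc, together with type 1 arcs, gives a path from $g$ to $g'$. All its vertices are within distance $b$ of $g$ or $g'$.

Follow the type 1 path from the end of $p_0$ to the start of $q_0$, using the other two extra arcs to jump over these neighborhoods. This gives a path $\Gamma$ with increasing labels that omits only $o(n)$ vertices. Let $R$ consist of $\Gamma$ and all type 2 arcs $i\to j$ with $i<j$ and both endpoints on $\Gamma$. Then $R$ has no directed cycle, and each of its arcs lies on a directed path between the ends of $\Gamma$. We have a $k$-stage layout.

The number of type 2 arcs $i\to j$ with $i<j$ is the number of ascents of a uniform permutation. It has mean $(n-1)/2$ and variance $(n+1)/12$. Each vertex omitted from $\Gamma$ meets at most two of these arcs. Therefore $\mathrm{cyc}(R)=n/2+o_P(n)$. Since $5k+3\le\sqrt n$ for large $n$, Lemma 6.5 completes the proof. ∎

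### D.5 Proof of Proposition 6.3

Let $G_\tau(y)$ be the smallest face of $\mathcal P$ containing $P_{\mathcal P}(y/\tau)$. As in Lemma D.1, $\mathrm{df}(\hat\theta_\tau)=n-\mathbb E\dim G_\tau(y)$.

The points that project into the relative interior of a given face form a convex set, namely that relative interior plus the normal cone of the face. For fixed $y$, each face therefore occurs on at most one interval of values of $\tau$. The polytope $\mathcal P$ has at most $3^{2(n-1)}$ faces. So $\tau\mapsto\dim G_\tau(y)$ has total variation at most $n9^{n-1}$. Taking expectations gives the first bound.

Let $r_i=y-\hat\theta_{\tau_i}$. By (3), $\|r_{i+1}-r_i\|^2\le\|r_{i+1}\|^2-\|r_i\|^2$. Cauchy–Schwarz then gives
$$\delta_i^2\le n\,\mathbb E\big(\|r_{i+1}\|^2-\|r_i\|^2\big).$$
Sum over $i$, and use $\|r_{N+1}\|\le\|y\|$ and $\mathbb E\|y\|^2=n+\|\theta^*\|^2$. ∎

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3.

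Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Annals of Statistics* 46.

Chen, X., Lin, Q. and Sen, B. (2020). On degrees of freedom of projection estimators with applications to multivariate nonparametric regression. *Journal of the American Statistical Association* 115. arXiv:1509.01877.

Correa, J. R., Schulz, A. S. and Stier-Moses, N. E. (2008). A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior* 64.

Dennis, J. B. (1959). *Mathematical Programming and Electrical Networks*. MIT Press and Wiley.

Friedman, J., Hastie, T., Höfling, H. and Tibshirani, R. (2007). Pathwise coordinate optimization. *Annals of Applied Statistics* 1.

González-Sanz, A., Nutz, M. and Riveros Valdevenito, A. (2024). Monotonicity in quadratically regularized linear programs. arXiv preprint.

Janson, L., Fithian, W. and Hastie, T. (2015). Effective degrees of freedom: a flawed metaphor. *Biometrika* 102. arXiv:1312.7851.

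Kato, K. (2009). On the degrees of freedom in shrinkage estimation. *Journal of Multivariate Analysis* 100.

Kaufman, S. and Rosset, S. (2014). When does more regularization imply fewer degrees of freedom? Sufficient conditions and counterexamples. *Biometrika* 101. arXiv:1311.2791.

Klimm, M. and Warode, P. (2022). Parametric computation of minimum-cost flows with piecewise quadratic costs. *Mathematics of Operations Research* 47.

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. *International Conference on Machine Learning*.

Roughgarden, T. and Tardos, É. (2002). How bad is selfish routing? *Journal of the ACM* 49.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Conference on Learning Theory*.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Annals of Statistics* 40. arXiv:1111.0653.
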